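\documentclass[10pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\Ih}{\widehat{I}}
\newcommand{\bc}{\beta_{crit}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Erf}{Erf}

\begin{document}

\title{The Phase Transition in Sparse Equisigned PCA:\\ A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse principal component that is too weak for the singular value decomposition (SVD) can often be recovered by first discarding the rows of the data matrix that look like noise. Prasadan, Nadakuditi and Paul studied three rules for doing so, which threshold the sum, the $\ell_1$ norm or the $\ell_2$ norm of each row. Their main theorem gives a critical coordinate size for each rule: larger coordinates are selected with probability tending to one, and smaller ones with probability tending to zero. We prove this theorem by one elementary argument that covers all three rules, both sides of the transition, and the zero coordinates. After rescaling, each statistic is within mean square distance $4$ of a convex function of the coordinate size. Comparing that function with a chord and applying Markov's inequality finishes the proof. We obtain the same critical sizes, together with a finite-sample error bound, and need no growth conditions on the sparsity or the sample size.
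\end{abstract}

\section{Introduction} \label{sec:intro}

When the dimension of the data is comparable to the number of samples, principal component analysis (PCA) based on the SVD is inconsistent, and for weak signals its output is asymptotically orthogonal to the truth \cite{BGN, JL}. If the component is sparse, a remedy is to select coordinates first and to compute the SVD afterwards \cite{JL, BJNP}. Prasadan, Nadakuditi and Paul \cite{PNP} developed this approach for a rank-$1$ signal whose right singular vector is \emph{equisigned}, meaning that no two of its entries have opposite signs. They call the resulting algorithms SEPCA (Sparse Equisigned PCA). Their main theorem, \cite[Thm.~1]{PNP}, locates a sharp phase transition in coordinate selection for the sum-, $\ell_1$- and $\ell_2$-based algorithms.

The only earlier proof of this theorem that we know is in \cite[App.~A]{PNP}, and it has two parts. Zero coordinates are handled by a bound on the largest of the noise-only statistics, which draws on order-statistic inequalities of Lata{\l}a \cite{Latala} and of Boucheron and Thomas \cite{BT}. Non-zero coordinates are handled one algorithm at a time, by finding the mean and variance of the statistic and asking when the mean exceeds the threshold. That second part supposes that the distance from the mean to the threshold does not tend to zero. Near the transition it can tend to zero, so an additional estimate is needed (see Section~\ref{sec:geom}).

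There is also related work on the power of norm-based tests. Anderson's theorem \cite{Anderson} shows that the power is monotone along rays, but does not say how fast it changes. Pinelis \cite{Pinelis} expresses the limiting power of $\ell_q$ tests through the shift in the mean of the statistic, Kock and Preinerstorfer \cite{KP} characterize when such tests are consistent, and Han, Sen and Shen \cite{HSS} give mean-shift power formulas for likelihood ratio tests. These asymptotic results rest on limit theorems and concern a fixed level, whereas the level of the SEPCA tests tends to zero.

Our contribution is a short, self-contained proof of the whole theorem. We keep from \cite{PNP} the idea of comparing a typical value with the threshold by means of a second moment. What we add is that the typical value is a \emph{convex} function of the coordinate size. Its distance from the threshold at every size is therefore controlled by its distance at size zero, and the latter can be read off from the definition of the algorithm. Using convexity to extend a bound from one point to all others is a familiar device in statistics; see, for instance, Hjort and Pollard \cite{HP}. Here it removes the order-statistic inequalities, the separate argument for zero coordinates, and any need to solve the implicit equation for the critical $\ell_1$ size. The exact variance of the $\ell_1$ statistic is replaced by the triangle inequality.

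Sections~\ref{sec:model} and~\ref{sec:alg} recall the model and the algorithms. Section~\ref{sec:main} states the theorem, derives a consequence for the Hamming loss, and explains why a further result of \cite{PNP}, on false discovery rate (FDR) procedures, is not covered. Section~\ref{sec:geom} describes the role of convexity, and Section~\ref{sec:conc} concludes. The complete proof of the theorem is in Appendix~\ref{sec:proof}.

\section{Problem Formulation} \label{sec:model}

As in \cite{PNP}, we observe the $p \times n$ matrix
\begin{equation} \label{eqn:model}
\XX = \theta \uu \vv^T + \sigma \GG,
\end{equation}
where $p \geq 2$, the noise level $\sigma > 0$ is known, and $\GG$ has independent $\mathcal{N}(0, 1/n)$ entries. The vectors $\uu \in \RR^p$ and $\vv \in \RR^n$ are deterministic and have unit Euclidean norm. The vector $\vv$ is equisigned, so that $|\sum_k v_k| = \|\vv\|_1 > 0$. We write $I = \{i : u_i \neq 0\}$ for the support to be estimated, and $s = |I|$. All parameters may vary with $n$ and $p$.

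\section{The Algorithms} \label{sec:alg}

Each algorithm computes a statistic $T_i$ from row $i$ of $\XX$ and selects
$$\Ih = \{ i : T_i \geq \tau_{n,p} \}.$$
It then takes the SVD of the selected rows; only the selection stage matters here. Table~\ref{tab:alg} lists the statistics and thresholds.

\begin{table}[ht]
\centering
\caption{The three selection rules of \cite{PNP}.} \label{tab:alg}
\medskip
\renewcommand{\arraystretch}{2}
\begin{tabular}{|c|c|c|}
\hline
Algorithm & Statistic $T_i$ & Threshold $\tau_{n,p}$ \\
\hline
sum-SEPCA & $\frac{1}{\sqrt{n}} \left|\sum_k X_{ik}\right|$ & $\sigma C_U \sqrt{\frac{\log p}{n}}$ \\
$\ell_1$-SEPCA & $\frac{1}{\sqrt{n}} \sum_k |X_{ik}|$ & $\sigma \left(\sqrt{\frac{2}{\pi}} + C_1 \frac{\log ep}{\sqrt{n}}\right)$ \\
$\ell_2$-SEPCA & $\sum_k X_{ik}^2$ & $\sigma^2 \left(1 + C_2 \frac{\log ep}{\sqrt{n}}\right)$ \\
\hline
\end{tabular}
\end{table}

The constants chosen in \cite{PNP} are
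$$C_1 = K \sqrt{1 - 2/\pi}, \qquad C_2 = \sqrt{2} K, \qquad C_U = \sqrt{2} + \frac{\kappa_U}{3\sqrt{2}},$$
where $K > 0$ is an absolute constant and $\kappa_U > 1$ may depend on $p$. Theorem~\ref{thm:main} uses only that $C_1$, $C_2$ and $C_U$ are bounded below by a positive number.

\section{Main Results} \label{sec:main}

The critical coordinate sizes of \cite{PNP} are
\begin{equation} \label{eqn:crit}
\bc =
\begin{cases}
\sigma C_U \sqrt{\log p} \,\big/ \left|\sum_k v_k\right| & \text{for sum-SEPCA,} \\[2pt]
\sigma t_{\ell_1} & \text{for $\ell_1$-SEPCA,} \\[2pt]
\sigma \sqrt{C_2 \log(ep) / \sqrt{n}} & \text{for $\ell_2$-SEPCA,}
\end{cases}
\end{equation}
where $t_{\ell_1}$ is the positive solution $t$ of
\begin{equation} \label{eqn:tl1}
\frac{1}{n} \sum_{k=1}^n \psi\left(\sqrt{n}\, t v_k\right) = \sqrt{\frac{2}{\pi}} + C_1 \frac{\log ep}{\sqrt{n}},
\qquad
\psi(x) = \sqrt{\frac{2}{\pi}}\, e^{-x^2/2} + x \Erf\left(\frac{x}{\sqrt{2}}\right).
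\end{equation}
We check in the proof that this solution exists and is unique. The error probabilities are governed by the \emph{margin}
\begin{equation} \label{eqn:margin}
\Delta =
\begin{cases}
C_U \sqrt{\log p} & \text{for sum-SEPCA,} \\[2pt]
C_1 \log ep & \text{for $\ell_1$-SEPCA,} \\[2pt]
\sqrt{n + C_2 \sqrt{n} \log ep} - \sqrt{n} & \text{for $\ell_2$-SEPCA.}
\end{cases}
\end{equation}
In each case $\Delta \to \infty$ as $p \to \infty$, uniformly in $n$. For $\ell_2$-SEPCA this is because, with $a = C_2 \log ep$,
\begin{equation} \label{eqn:margin2}
\frac{1}{\Delta^2} = \frac{\left(1 + \sqrt{1 + a/\sqrt{n}}\right)^2}{a^2} \leq \frac{4}{a} \left(\frac{1}{a} + \frac{1}{\sqrt{n}}\right).
\end{equation}

\begin{theorem} \label{thm:main}
Consider the model \eqref{eqn:model} and any algorithm in Table~\ref{tab:alg}, and fix $\epsilon \in (0,1)$. As $p \to \infty$:
\begin{enumerate}[label=\alph*., leftmargin=*]
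\item Off the support,
$$\max_{i \in I^c} \Prob\big(i \in \Ih\big) \to 0.$$
\item On the support,
$$\min_{i \in I \,:\, |\theta u_i| > \bc (1 + \epsilon)} \Prob\big(i \in \Ih\big) \to 1,
\qquad
\max_{i \in I \,:\, |\theta u_i| < \bc (1 - \epsilon)} \Prob\big(i \in \Ih\big) \to 0.$$
\end{enumerate}
More precisely, for every $n \geq 1$ and $p \geq 2$, each probability above is within $4/(\epsilon \Delta)^2$ of its limit.
\end{theorem}

The proof is in Appendix~\ref{sec:proof}. An empty maximum is read as $0$ and an empty minimum as $1$.

Statements (a) and (b) are the conclusions of \cite[Thm.~1]{PNP}, with the same $\bc$. That theorem also assumes $n \to \infty$, $s/n \to 0$ and $\log p = o(n)$. None of these three conditions is needed.

\begin{remark}
Normality serves only to evaluate $\psi$ and a fourth moment. Suppose that the entries of $\sqrt{n}\, \GG$ are independent copies of a symmetric variable $z$ with $\EE z^2 = 1$ and $\EE z^4 < \infty$. The same proof applies if $\psi(x)$ is replaced by $\EE|x + z|$, the number $\sqrt{2/\pi}$ by $\EE|z|$, and the constant $4$ in the error bound by $\max(4, \EE z^4 - 1)$.
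\end{remark}

\subsection{Hamming Loss}

Let $d_H(I, \Ih)$ be the number of indices that lie in exactly one of $I$ and $\Ih$. If Markov's inequality is replaced by Gaussian concentration in the last line of our proof, the error probabilities become small enough to sum over the rows.

\begin{corollary} \label{cor:hamming}
Let $n, p \to \infty$. For each algorithm in Table~\ref{tab:alg}, $\EE |\Ih \setminus I| \to 0$. If, for a fixed $\epsilon \in (0,1)$, every $i \in I$ satisfies $|\theta u_i| > \bc (1 + \epsilon)$, then
$$\EE\, d_H(I, \Ih) / |I| \to 0,$$
and for $\ell_1$- and $\ell_2$-SEPCA even $\EE\, d_H(I, \Ih) \to 0$.
\end{corollary}

The proof is in Appendix~\ref{ssec:cor}. The displayed limit is \cite[Cor.~1]{PNP}. For necessary and sufficient conditions for support recovery in the closely related group-sparse model, see \cite{BMNT}.

\subsection{FDR-Based Algorithms}

A separate result, \cite[Thm.~2]{PNP}, asserts similar transitions for three algorithms whose thresholds depend on the data. We do not prove that result. In fact, its assertion about the Higher Criticism algorithm HC-$\ell_2$-SEPCA does not hold as stated; Appendix~\ref{sec:hc} gives a counterexample. We make no claim about the other two algorithms.

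\section{A geometric view: why does a chord suffice?} \label{sec:geom}

Near the transition, it is not enough to know that $\Var T_i \to 0$. For $\ell_2$-SEPCA with $p = n$, $\sigma = 1$ and $|\theta u_i| = 2 \bc$, for example,
$$\EE T_i - \tau_{n,p} = 3 C_2 \frac{\log en}{\sqrt{n}} \to 0.$$
The distance to the threshold has to be compared with the standard deviation. For the sum and $\ell_2$ statistics this can be done from explicit formulas. For the $\ell_1$ statistic, one needs to know how fast the left side of \eqref{eqn:tl1} grows near a root that has no closed form, and one needs this uniformly in $\vv$.

Convexity gives the answer without locating the root. Plot the typical value of the rescaled statistic against the coordinate size. The graph starts at depth $\Delta$ below the threshold and meets the threshold at $\bc$. It lies below the line through these two points up to $\bc$, and above that line afterwards. Changing the size from $\bc$ to $(1 \pm \epsilon) \bc$ thus moves the typical value by at least $\epsilon \Delta$, while the fluctuations stay bounded. The vector $\vv$ can affect where the crossing occurs, but it does not affect $\Delta$. A zero coordinate is just the left endpoint of the chord.

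\section{Conclusions} \label{sec:conc}

The phase transitions of sum-, $\ell_1$- and $\ell_2$-SEPCA have a common cause: a convex typical value, bounded fluctuations around it, and a margin that grows with $p$. These three facts give the main theorem of \cite{PNP} with its original constants, under weaker hypotheses and with an explicit error bound. Any other row statistic with the same three properties has a sharp transition for the same reason.

\appendix

\section{Proof of Theorem~\ref{thm:main}} \label{sec:proof}

Fix a row $i$, and put $t = |\theta u_i| / \sigma$ and $t_* = \bc / \sigma$. Negating the row changes neither $T_i$ nor the law of the noise, so we may assume that $\theta u_i \geq 0$. Multiplied by $\sqrt{n}/\sigma$, the row becomes
$$\yy = \sqrt{n}\, t \vv + \zz, \qquad \zz \text{ standard Gaussian in } \RR^n.$$
Define a rescaled statistic $S$ and a function $m$ on $[0, \infty)$ by
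\begin{align*}
\text{sum:} && S &= \sqrt{n}\, T_i / \sigma = n^{-1/2} \Big|\sum_k y_k\Big|, & m(t) &= t \Big|\sum_k v_k\Big|; \\
\ell_1\text{:} && S &= \sqrt{n}\, T_i / \sigma = n^{-1/2} \|\yy\|_1, & m(t) &= n^{-1/2}\, \EE \big\|\sqrt{n}\, t \vv + \zz\big\|_1; \\[4pt]
\ell_2\text{:} && S &= \sqrt{n T_i} / \sigma = \|\yy\|_2, & m(t) &= \sqrt{n (1 + t^2)}.
\end{align*}
Each $m$ is convex, since it is a norm, or an expected norm, of an affine function of $t$.

\paragraph{The threshold.} In all three cases,
\begin{equation} \label{eqn:threshold}
i \in \Ih \iff S \geq m(t_*), \qquad \text{and} \qquad m(t_*) - m(0) = \Delta.
\end{equation}
For the sum and $\ell_2$ statistics, substitute \eqref{eqn:crit} into $m$ and compare with Table~\ref{tab:alg} and \eqref{eqn:margin}. For the $\ell_1$ statistic, splitting the Gaussian integral at $-x$ gives $\EE|x + z_1| = \psi(x)$. Hence $m(0) = \sqrt{2n/\pi}$, the selection rule reads $S \geq m(0) + \Delta$, and \eqref{eqn:tl1} multiplied by $\sqrt{n}$ reads $m(t_*) = m(0) + \Delta$. This equation has exactly one positive solution, because $m$ is continuous and convex and $m(t) \geq t \|\vv\|_1 \to \infty$.

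\paragraph{The fluctuations.} In all three cases,
\begin{equation} \label{eqn:fluct}
\EE \big(S - m(t)\big)^2 \leq 4.
\end{equation}
For the sum statistic, the triangle inequality gives $|S - m(t)| \leq n^{-1/2} |\sum_k z_k|$, which has second moment $1$. For the $\ell_1$ statistic, it gives
$$\Var |x + z_k| \leq \EE \big(|x + z_k| - |x|\big)^2 \leq \EE z_k^2 = 1$$
for every $x$, so that $\EE (S - m(t))^2 = \Var S \leq 1$ by independence. For the $\ell_2$ statistic,
$$S^2 - m(t)^2 = 2 \sqrt{n}\, t \langle \vv, \zz \rangle + \big(\|\zz\|_2^2 - n\big).$$
The two terms have second moments $4 n t^2$ and $2n$, and their product has mean zero because it is odd in $\zz$. Since $S \geq 0$,
$$\EE \big(S - m(t)\big)^2 \leq \frac{\EE \big(S^2 - m(t)^2\big)^2}{m(t)^2} = \frac{4 t^2 + 2}{t^2 + 1} \leq 4.$$

\paragraph{The chord.} Let $r = t / t_* = |\theta u_i| / \bc$. The line through $(0, m(0))$ and $(t_*, m(t_*))$ has height $m(t_*) + (r - 1) \Delta$ at $t$. By convexity,
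$$m(t) \leq m(t_*) - (1 - r) \Delta \ \text{ if } r < 1, \qquad
m(t) \geq m(t_*) + (r - 1) \Delta \ \text{ if } r > 1.$$
Call it an \emph{error} if row $i$ is selected when $r < 1$, or is not selected when $r > 1$. By \eqref{eqn:threshold}, either error forces $|S - m(t)| \geq |r - 1| \Delta$. Markov's inequality and \eqref{eqn:fluct} now give
\begin{equation} \label{eqn:error}
\Prob(\text{error}) \leq \Prob\big(|S - m(t)| \geq |r - 1| \Delta\big) \leq \frac{4}{(r - 1)^2 \Delta^2}.
\end{equation}
The rows in (a) have $r = 0$, and the rows in (b) have $|r - 1| > \epsilon$. For all of them the right side is at most $4 / (\epsilon \Delta)^2$, which does not depend on $i$ and tends to zero. \qed

\subsection{Proof of Corollary~\ref{cor:hamming}} \label{ssec:cor}

We use the Gaussian concentration inequality \cite[Thm.~5.6]{BLM}: if $f : \RR^n \to \RR$ is $1$-Lipschitz for the Euclidean norm and $\zz$ is standard Gaussian, then $\Prob(|f(\zz) - \EE f(\zz)| \geq x) \leq 2 e^{-x^2/2}$ for all $x \geq 0$.

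Each $S$ is a seminorm of $\yy$ bounded by $\|\yy\|_2$, and so is $1$-Lipschitz in $\zz$. Also $|\EE S - m(t)| \leq 2$ by \eqref{eqn:fluct}. The first inequality in \eqref{eqn:error} therefore yields
\begin{equation} \label{eqn:exp}
\Prob(\text{error}) \leq 2 \exp\left(-\tfrac{1}{2} \big(|r - 1| \Delta - 2\big)^2\right) \quad \text{whenever } |r - 1| \Delta \geq 2.
\end{equation}

For $\ell_1$- and $\ell_2$-SEPCA, \eqref{eqn:margin} and \eqref{eqn:margin2} show that $\Delta^2 / \log p \to \infty$ as $n, p \to \infty$. The bound \eqref{eqn:exp} is then $o(1/p)$, uniformly over the rows with $|r - 1| \geq \epsilon$. Summing over these rows proves all the claims for these two algorithms.

For sum-SEPCA, $\kappa_U > 1$ gives $\Delta^2 > \frac{49}{18} \log p$. Summing \eqref{eqn:exp} over the rows with $r = 0$ gives $\EE |\Ih \setminus I| \leq p^{-13/36 + o(1)} \to 0$. Under the assumption on the coordinate sizes, Theorem~\ref{thm:main} gives $\EE |I \setminus \Ih| / |I| \leq 4 / (\epsilon \Delta)^2 \to 0$. As $|I| \geq 1$, the result follows. \qed

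\section{HC-\texorpdfstring{$\ell_2$}{l2}-SEPCA: A Counterexample} \label{sec:hc}

This appendix is independent of the proofs above. HC-$\ell_2$-SEPCA depends on the data only through the statistics $T_i = \sum_k X_{ik}^2$, and permuting these statistics permutes the selected set in the same way. For sparsity $p^{1 - \beta}$ with $\beta \in (1/2, 3/4)$, \cite[Thm.~2]{PNP} asserts (a) and (b) for this algorithm with $\bc = 2 \sigma (\beta - 1/2) \log(p) / \sqrt{n}$.

Take $p = n$, $\theta = \sigma = 1$ and $s = \lfloor p^{1/3} \rfloor$, so that $\beta = 2/3$ and $\bc = \log(n) / (3 \sqrt{n})$. Let $\uu$ be any unit vector with $s$ non-zero entries such that $u_1 = 3 \bc$ and $u_2 = 0$. The assertion requires that $\Prob(1 \in \Ih) \to 1$ and $\Prob(2 \in \Ih) \to 0$.

We compare the two rows by the classical random-sign argument \cite{IS}. Let $\delta = \log^2 n$, and let $\ww, \ww'$ be uniform on $\{\pm \sqrt{\delta / n}\}^n$, independent of each other and of $\zz$. By rotation invariance, $n T_1$ has the law of $\|\ww + \zz\|_2^2$, while $n T_2$ has the law of $\|\zz\|_2^2$. The density $L$ of the law of $\ww + \zz$ with respect to that of $\zz$ satisfies
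$$\EE L(\zz)^2 = \EE e^{\langle \ww, \ww' \rangle} = \cosh(\delta / n)^n \leq e^{\delta^2 / (2n)} \to 1.$$
The total variation distance between the laws of $T_1$ and $T_2$ is at most $\frac{1}{2} (\EE L(\zz)^2 - 1)^{1/2}$, and so tends to zero. Since the rows are independent, exchanging $T_1$ and $T_2$ changes the law of $(T_1, \ldots, T_p)$ by $o(1)$ in total variation. Therefore $\Prob(1 \in \Ih) - \Prob(2 \in \Ih) \to 0$, contrary to the assertion. \qed

\begin{thebibliography}{99}

\bibitem{Anderson}
T.~W. Anderson.
The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities.
\emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.

\bibitem{BGN}
F.~Benaych-Georges and R.~R. Nadakuditi.
The singular values and vectors of low rank perturbations of large rectangular random matrices.
\emph{J. Multivariate Anal.}, 111:120--135, 2012.

\bibitem{BJNP}
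A.~Birnbaum, I.~M. Johnstone, B.~Nadler, and D.~Paul.
Minimax bounds for sparse PCA with noisy high-dimensional data.
\emph{Ann. Statist.}, 41(3):1055--1084, 2013.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{BT}
S.~Boucheron and M.~Thomas.
Concentration inequalities for order statistics.
\emph{Electron. Commun. Probab.}, 17, 2012.

\bibitem{BMNT}
C.~Butucea, E.~Mammen, M.~Ndaoud, and A.~B. Tsybakov.
Variable selection, monotone likelihood ratio and group sparsity.
arXiv:2112.15042.

\bibitem{HSS}
Q.~Han, B.~Sen, and Y.~Shen.
High dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints.
arXiv:2010.03145.

\bibitem{HP}
N.~L. Hjort and D.~Pollard.
Asymptotics for minimisers of convex processes.
Manuscript, University of Oslo and Yale University, 1993.

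\bibitem{IS}
Yu.~I. Ingster and I.~A. Suslina.
\emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}.
Springer, 2003.

\bibitem{JL}
I.~M. Johnstone and A.~Y. Lu.
On consistency and sparsity for principal components analysis in high dimensions.
\emph{J. Amer. Statist. Assoc.}, 104(486):682--693, 2009.

\bibitem{KP}
A.~B. Kock and D.~Preinerstorfer.
Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination.
arXiv:2103.11201.

\bibitem{Latala}
R.~Lata{\l}a.
Order statistics and concentration of $\ell_r$ norms for log-concave vectors.
\emph{J. Funct. Anal.}, 261(3):681--696, 2011.

\bibitem{Pinelis}
I.~Pinelis.
Asymptotic efficiency of $p$-mean tests for means in high dimensions.
arXiv:1006.0505.

\bibitem{PNP}
A.~Prasadan, R.~R. Nadakuditi, and D.~Paul.
Sparse equisigned PCA: Algorithms and performance bounds in the noisy rank-1 setting.
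\emph{Electron. J. Statist.}, 14(1):345--385, 2020.
Our numbering and comments refer to arXiv:1905.09369, version of December 2019.

\end{thebibliography}

\end{document}
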